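\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{Extendible vs.\ Separable Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kashaev, Pl\'avala, and Aguiar show that a joint choice rule of two decision makers on a finite domain is separable if and only if it has a no-signaling extension with one replica of the second decision maker for each of his menus. We quantify what an extension with any number $k$ of replicas reveals. If the first decision maker has $N$ allowable choice functions and the second is unrestricted, the rule is within $3\ln N/k$ of a separable rule in total variation, uniformly over menus. Earlier bounds that do not grow with the replicated domain were of order $k^{-1/2}$. If both decision makers are unrestricted and $k\geq2\ln N$, the error is $O\big(\ln N/(k\ln(k/\ln N))\big)$. Both rates are optimal in the worst case for $k$ between $2\ln N$ and a fixed power of $N$. The second is optimal for every menu structure of the first decision maker with no menu larger than $\sqrt N$. We also bound from below the number of replicas needed for zero error. When the first decision maker is unrestricted and has a binary menu, this determines that number within a factor of two.
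\end{abstract}

\section{Introduction}

An observer who suspects two agents of coordinating can ask whether one of them could behave in the same way toward many copies of the other. What does she learn if the answer is yes for ten copies, while the copied agent faces a thousand different situations? How much coordination can survive such a test? When does none survive? This paper answers these questions for the replica test of Kashaev, Pl\'avala, and Aguiar \cite{KPA}.

Two decision makers (DMs), called Frodo and Sam as in \cite{KPA}, choose from menus indexed by covariates in finite sets $X_1$ and $X_2$. Their joint rule is \emph{separable} if it is a mixture of pairs of individual choice functions. It is \emph{$k$-marginalizable} if it extends, without signaling, to Frodo and $k$ replicas of Sam. The main theorem of \cite{KPA} says that these properties coincide at $k=|X_2|$. It makes no statement about smaller $k$, although the size of the test is exponential in $k$.

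We strengthen that theorem to a bound that holds at every $k$. Let Frodo have $N$ allowable choice functions, and let Sam be unrestricted. Every $k$-marginalizable rule is within
\[
\min\left\{\left(1-\frac{k}{|X_2|}\right)_+,\ \frac{3\ln N}{k}\right\}
\]
of a single separable rule at all pairs of covariates. The first term is elementary and returns the theorem of \cite{KPA}. The second does not involve Sam's domain. If Frodo is also unrestricted and $k\geq2\ln N$, the second term improves by a factor of order $\ln(k/\ln N)$. We give matching lower bounds for $k$ up to a power of $N$; the unrestricted one assumes that none of Frodo's menus is larger than $\sqrt N$. Finally, we show that zero error can require far more replicas than small error. If Frodo is unrestricted on $n$ binary menus, $O(n)$ replicas achieve any fixed accuracy, while an exact test needs at least $\min\{|X_2|,2^{n-1}\}$.

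\paragraph{Literature Review.}
The sufficiency of $|X_2|$ replicas goes back to Terhal, Doherty, and Schwab \cite{TDS} and Masanes, Ac\'in, and Gisin \cite{MAG}. The proof in \cite{KPA} uses its generalization to cones \cite{AMP}. The term $1-k/|X_2|$ comes from the same argument; see also \cite{PB}.

The closest quantitative result is due to Brand\~ao and Harrow \cite[Theorem 1(3)]{BH}. Suppose Frodo is unrestricted and his menus have at most $\bar a$ alternatives. They bound the $\ell_1$ error, averaged over a given distribution of his covariates, by $\sqrt{2\ln\bar a/k}$. Our bound is uniform over covariates and has the square of their rate in $k$. Theirs does not grow with $|X_1|$, so it remains useful when Frodo has many menus and $k$ is small. Zeiss, Ko{\ss}mann, Schwonnek, and Pl\'avala \cite{ZKSP} obtain the rate $k^{-1/2}$ for general convex bodies. Rates of order $1/k$ appear in \cite{CT,NOP}, with constants that grow with the replicated system.

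The closest exact result is due to Zambrini Cruzeiro and Gisin \cite{ZG}, who extend Pironio \cite{Pironio}. For $n$ unrestricted menus of size $\bar a$, they use Helly's theorem to show that it is enough to examine $\bar a^n-n(\bar a-1)$ of Sam's menus at a time. The upper bound in our Theorem~\ref{thm:exact} is their argument. They also show that their number of menus is optimal. This does not bound the number of replicas from below, because an extension requires the models for different sets of menus to agree with one another.

Conditioning on replicas until little entropy is lost is the method of \cite{BRS,BH}. We change the rounding step. The usual step makes the DMs conditionally independent, at a cost equal to the square root of the lost entropy. We let Sam respond to Frodo's latent choice function, and the cost becomes linear. We also use Csisz\'ar's identity for maximum-entropy distributions \cite{Csiszar}. Our main lower bound combines the locally consistent linear systems of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck} with abstention, a device from work on the detection loophole \cite{Massar}.

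\paragraph{Roadmap.}
Section~\ref{sec:setup} gives the framework and an example of coordination that escapes a test with few replicas. Section~\ref{sec:results} states the error bounds, their optimality, and the bounds for exact testing. Section~\ref{sec:end} discusses what remains open. The theorems are proved in the appendix.

\section{A Difficulty with Using Few Replicas: Rare Coordination}\label{sec:setup}

\paragraph{One DM.}
At covariate $x\in X_1$, Frodo picks $a$ from a menu $M_1(x)$. All menus in this paper are finite and have at least two alternatives. Let $\mathcal C$ be a set of $N\geq2$ allowable choice functions, or \emph{types}. The matrix $A$ has a column $A_c$ for each type, with entries $A_c(a,x)=\one[c(x)=a]$. Frodo's allowable probabilistic rules form the polytope
\[
K=\operatorname{conv}\{A_c:c\in\mathcal C\}.
\]
He is \emph{unrestricted} if $\mathcal C$ contains every choice function, so that $N=\prod_x|M_1(x)|$. This is the setting of the main theorem of \cite{KPA}.

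\paragraph{Two DMs.}
At covariate $z\in X_2$, Sam picks $b\in M_2(z)$. Sam is unrestricted throughout. For a joint rule $\rho(a,b;x,z)$, let $\rho_{z,b}$ be the vector of its entries indexed by $(a,x)$. The rule is separable if and only if
\begin{equation}\label{eq:sep}
\rho_{z,b}=\sum_{c\in\mathcal C}\nu(c)\,q_z(b\mid c)\,A_c\qquad\text{for all }z,b,
\end{equation}
for some distribution $\nu$ and conditional distributions $q_z$ \cite[Lemma 5]{Pironio}. Indeed, given $c$, Sam's choices at all covariates can be drawn independently in advance. We measure the departure from separability by
\[
\Delta(\rho)=\min_{\rho'\text{ separable}}\ \max_{x,z}\ \frac12\sum_{a,b}\big|\rho(a,b;x,z)-\rho'(a,b;x,z)\big|.
\]

\paragraph{Replicas.}
A joint rule of Frodo and $k$ replicas of Sam satisfies \emph{no-signaling} if summing over any one DM's choice removes the dependence on that DM's covariate. We call such a rule an \emph{extension} if, for each profile of the replicas' covariates and choices, the vector of its entries indexed by $(a,x)$ lies in the cone generated by $K$. When Frodo is unrestricted, this last requirement follows from no-signaling.

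\begin{definition}
A rule $\rho$ is \emph{$k$-marginalizable} if some extension has marginal $\rho$ on Frodo and each one of the $k$ replicas. It is \emph{$k$-marginalizable on average} if, for some extension, these $k$ marginals average to $\rho$.
\end{definition}

Permuting the replicas at random shows that the two notions agree and that the extension may be taken symmetric. Dropping a replica shows that they become weaker as $k$ falls. A separable rule satisfies them for every $k$, since all replicas can use the same choice function.

\paragraph{Rare coordination.}
Let Frodo be unrestricted on $n$ menus $\{0,1\}$, so that his types are strings in $\{0,1\}^n$. Let Sam's covariates be $4k$ such strings, at pairwise Hamming distance at least $\delta n>0$, each with menu $\{0,1\}$. Consider the following scheme. A replica $j$ is drawn uniformly and a fair coin is tossed. On heads, replica $j$ alone picks $1$ and Frodo follows the string $z_j$. On tails, all replicas pick $0$ and Frodo follows the complement of $z_j$.

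\begin{proposition}\label{prop:rare}
The resulting rule $\rho$ is $k$-marginalizable, and $\Delta(\rho)\geq\delta/(8k)$.
\end{proposition}

\begin{proof}
The covariate $z_j$ matters only when $j$ is drawn. In that case the other replicas pick $0$, and Frodo's choice at any one menu is a fair coin. The replicas' choices do not depend on $x$. Hence no-signaling holds.

Give $(a,b;x,z)$ the score $\one[b=1]\big(1-\frac2\delta\one[a\neq z(x)]\big)$. Average its expectation over $x$ and sum over $z$. A type is at distance less than $\delta n/2$ from at most one $z$, so separable rules score at most $1$. The rule $\rho$ scores $4k/(2k)=2$. Each score lies in an interval of length $2/\delta$, so $4k(2/\delta)\Delta(\rho)\geq1$.
\end{proof}

Thus coordination that occurs with probability of order $1/k$ can pass the test. The next section shows that, up to a factor of order $\ln N$, no larger departure can.

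\section{A Quantitative Characterization of Separable Choice}\label{sec:results}

\subsection{Characterization via Any Number of Replicas}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\rho$ be $k$-marginalizable on average.
\begin{enumerate}
\item For any set of $N$ types for Frodo,
\[
\Delta(\rho)\leq\min\left\{\left(1-\frac{k}{|X_2|}\right)_+,\ \frac{3\ln N}{k}\right\}.
\]
\item If Frodo is unrestricted and $k\geq2\ln N$, then, for an absolute constant $C$,
\[
\Delta(\rho)\leq\frac{C\ln N}{k\ln(k/\ln N)}.
\]
\end{enumerate}
\end{theorem}

At $k=|X_2|$, part (i) gives the sufficiency direction of Theorem~1 in \cite{KPA}. More generally, the test with $\lceil3\ln N/\varepsilon\rceil$ replicas accepts every separable rule and rejects every rule with $\Delta(\rho)>\varepsilon$, however rich Sam's domain is. For unrestricted Frodo and $\varepsilon\leq1/2$, part (ii) lowers this number to $O\big(\ln N/(\varepsilon\ln(1/\varepsilon))\big)$.

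\begin{remark}
When both DMs are unrestricted, the observer can also exchange their roles and test exactly with $|X_1|$ replicas of Frodo. The theorem of \cite{KPA} does not offer this option when Frodo's types are restricted, whereas part (i) still applies. For instance, if Frodo maximizes a random strict preference over $n$ alternatives, then $N\leq n!$ and $\Delta(\rho)\leq3n\ln n/k$ for any collection of menus.
\end{remark}

\subsection{Optimality of the Rates}

The next theorem shows that both rates are attained up to constant factors. In particular, the logarithmic gain in part (ii) does not extend to all restricted models.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa>0$ and $C'$ such that the following hold.
\begin{enumerate}
\item Let $N\geq e^{20}$ and $\ln N\leq k\leq\sqrt N$. There are a domain with binary menus and $|X_2|\leq8k$, a set of at most $N$ types, and a $k$-marginalizable $\rho$ with $\Delta(\rho)\geq\kappa\ln N/k$.
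\item Let Frodo be unrestricted on any menus of size at most $\sqrt N$, and let $2\ln N\leq k\leq N^{\kappa}$. There are menus for Sam, with $|X_2|\leq C'k$, and a $k$-marginalizable $\rho$ with
\[
\Delta(\rho)\geq\frac{\kappa\ln N}{k\ln(k/\ln N)}.
\]
\item Let Frodo be unrestricted on binary menus, and fix $\varepsilon\in(0,1)$. For large $N$, the conclusion of (ii) holds for $2\ln N\leq k\leq N^{1-\varepsilon}$, with $\kappa$ replaced by a positive constant depending on $\varepsilon$.
\end{enumerate}
\end{theorem}

The condition on menu sizes in (ii) holds whenever Frodo has at least two menus and they all have the same size.

\subsection{The Number of Replicas for Exact Separability}

Fix the menus of both DMs and Frodo's types. Let $k^*$ be the least $k\geq1$ such that every $k$-marginalizable rule is separable. Let $N^\circ$ be the largest number of types lying off a single facet of $K$.

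\begin{theorem}\label{thm:exact}
$\min\{|X_2|,N^\circ\}\leq k^*\leq\min\{|X_2|,N-\dim K\}$.
\end{theorem}

The bounds coincide if $|X_2|\leq N^\circ$. They also coincide if some facet of $K$ is a simplex, since such a facet contains exactly $\dim K$ types. For unrestricted Frodo, $K$ is a product of simplices, and each facet excludes one alternative from one menu. This gives the following corollary.

\begin{cor}\label{cor:exact}
If Frodo is unrestricted, then
\[
\min\Big\{|X_2|,\ \frac{N}{\min_x|M_1(x)|}\Big\}\leq k^*\leq
\min\Big\{|X_2|,\ N-\sum_x\big(|M_1(x)|-1\big)\Big\}.
\]
\end{cor}

If one of Frodo's menus is binary, the corollary determines $k^*$ within a factor of two. If he has exactly two menus, of sizes $2$ and $\bar a$, it gives $k^*=\min\{|X_2|,\bar a\}$.

\section{Conclusions}\label{sec:end}

The replica test is informative long before it becomes exact. When Sam is unrestricted, its error is at most $3\ln N/k$, whatever the size of his domain, and a further logarithmic factor is gained when Frodo is unrestricted and $k\geq2\ln N$. These rates are optimal in the ranges of Theorem~\ref{thm:lower}. We have not determined the optimal error when $k$ is close to $|X_2|$ or when one of Frodo's menus dominates the others. The gap in Corollary~\ref{cor:exact} also remains open in general.

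\appendix
\section{Proofs}

All constants hidden in $O(\cdot)$ are absolute.

\subsection{Setup}

For $p\in K$, let $\nu_p$ be the distribution of largest entropy among those with $A\nu=p$. Denote its entropy by $H(p)\in[0,\ln N]$. A \emph{split} of $p$ is a convex combination $p=\sum_b\pi_bp_b$ with $p_b\in K$ and $\pi_b>0$.

Fix a split. Write $\nu=\nu_p$, $\nu_b=\nu_{p_b}$, and $\bar\nu=\sum_b\pi_b\nu_b$, so that $A\bar\nu=p$. Since $-s\ln s$ has infinite slope at zero, optimality of $\nu$ forces $\bar\nu$ to vanish wherever $\nu$ does. Hence $\nu+t(\bar\nu-\nu)$ is feasible for small $|t|$, and the first-order condition gives $\sum_c(\bar\nu(c)-\nu(c))\ln\nu(c)=0$.

In this subsection we work on the support of $\nu$, and $\E$ denotes expectation under $\nu$. Put
\[
L_b=\nu_b/\nu,\qquad \varphi(s)=s\ln s-s+1\geq0,\qquad D_b=\E\varphi(L_b).
\]
Thus $D_b$ is the relative entropy of $\nu_b$ with respect to $\nu$. By the first-order condition, the entropy lost in the split is
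\begin{equation}\label{eq:info}
I:=H(p)-\sum_b\pi_bH(p_b)=\sum_b\pi_bD_b.
\end{equation}
Define the \emph{residual} $R$ and the \emph{defect} $\eta$ of the split by
\[
R=\sum_b\pi_bL_b-1,\qquad \eta=\sum_b\pi_b\,\E(R-L_b)_+ .
\]

\begin{lemma}\label{lem:round}
There is a conditional distribution $q(b\mid c)$ such that, for every $x$,
\[
\frac12\sum_{a,b}\Big|\pi_bp_b(a,x)-\sum_c\nu(c)q(b\mid c)A_c(a,x)\Big|\leq\eta .
\]
Moreover, $\eta\leq3I$.
\end{lemma}

\begin{proof}
Consider the signed measures $\sigma_b=\pi_b(L_b-R)\nu$. They sum to $\nu$. Since $A(R\nu)=A\bar\nu-A\nu=0$, they satisfy $A\sigma_b=\pi_bp_b$. Their negative parts have total mass $\eta$, so their positive parts have total mass $1+\eta$. Set
\[
q(b\mid c)=\frac{\sigma_b(c)_+}{\sum_{b'}\sigma_{b'}(c)_+}.
\]
The denominator is at least $\nu(c)$, so $\nu(c)q(b\mid c)\leq\sigma_b(c)_+$. Therefore $\sum_{b,c}|\nu(c)q(b\mid c)-\sigma_b(c)|\leq2\eta$. Grouping types by $c(x)$ proves the first claim.

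For the second, use $\varphi(s)\geq ts-e^t+1$ with $t=2/3$ and $t=-2/3$:
\[
\varphi(1+R)+\varphi(L_b)\geq\tfrac23(1+R-L_b)-\big(2\cosh\tfrac23-2\big)\geq\tfrac23(R-L_b).
\]
The left side is nonnegative, and $\E\varphi(1+R)\leq I$ by convexity. Averaging gives $\frac23\eta\leq2I$.
\end{proof}

\begin{lemma}\label{lem:product}
If Frodo is unrestricted, $0<\theta\leq1/8$, and $I\leq\theta^4$, then $\eta=O\big(I/\ln(1/\theta)\big)$.
\end{lemma}

\begin{proof}
Here $\nu$ and $\nu_b$ are the products of their marginals. Let
\[
\xi_{b,x}(c)=\frac{p_b(c(x),x)}{p(c(x),x)}-1.
\]
These variables have mean zero and are independent across $x$. We have $L_b=\prod_x(1+\xi_{b,x})$ and $D_b=\sum_x\E\varphi(1+\xi_{b,x})$. Since $\sum_b\pi_b\xi_{b,x}=0$,
\[
R=\sum_b\pi_bR_b,\qquad\text{where } R_b=L_b-1-\sum_x\xi_{b,x}.
\]
Write $\xi_{b,x}=\alpha_{b,x}+\beta_{b,x}$, where $\alpha$ and $\beta$ are $\xi\one[\xi\leq1]$ and $\xi\one[\xi>1]$ minus their respective means. The bounds $\varphi(1+s)\geq s^2/3$ on $[-1,1]$ and $\varphi(1+s)\geq s/3$ on $[1,\infty)$ give
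\begin{equation}\label{eq:moments}
\sum_x\E\alpha_{b,x}^2\leq3D_b,\qquad \sum_x\E|\beta_{b,x}|\leq6D_b,\qquad \sum_x\beta_{b,x}\geq-3D_b.
\end{equation}
Let $B=\{b:D_b>\theta^2\}$.

\emph{Choices outside $B$.} Fix $b\notin B$ and drop it from the subscripts of $\alpha$ and $\beta$. For $V\subseteq X_1$, let $Q_V=\prod_{x\notin V}(1+\alpha_x)$. This variable has mean $1$ and variance at most $e^{3D_b}-1=O(D_b)$. Expanding $L_b$ gives
\[
R_b=\Big(Q_\emptyset-1-\sum_x\alpha_x\Big)+\sum_x\beta_x(Q_{\{x\}}-1)+\sum_{|V|\geq2}Q_V\prod_{x\in V}\beta_x.
\]
By orthogonality of distinct products of the $\alpha_x$, the first term has second moment at most $e^{3D_b}-1-3D_b=O(D_b^2)$. By independence and \eqref{eq:moments}, the other two have expected absolute values $O(D_b^{3/2})$ and $O(D_b^2)$. Since $(s-\theta)_+\leq s^2/(4\theta)$,
\begin{equation}\label{eq:ordinary}
\E(R_b-\theta)_+=O\big(D_b^2/\theta+D_b^{3/2}\big)=O(\theta D_b).
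\end{equation}

\emph{Choices in $B$.} Their total probability is at most $I/\theta^2\leq\theta^2$. Let $Y=\sum_{b\in B}\pi_b\sum_x\alpha_{b,x}$. Cauchy--Schwarz and \eqref{eq:moments} give $\E Y^2\leq3\theta^2I$. Also, $R_b\leq L_b-\sum_x\alpha_{b,x}+3D_b$. Now use $L_b\leq1/\theta+L_b\one[L_b>1/\theta]$, $-Y\leq\theta+Y^2/(4\theta)$, and $3I\leq\theta$ to obtain
\[
\sum_{b\in B}\pi_bR_b\leq3\theta+\frac{Y^2}{4\theta}+\sum_{b\in B}\pi_bL_b\one[L_b>1/\theta].
\]
Because $\varphi(s)\geq s(\ln s-1)$ and $\ln(1/\theta)\geq2$, the last sum has expectation at most $2I/\ln(1/\theta)$.

Combining this with \eqref{eq:ordinary}, we get $R\leq4\theta+Z$, where $Z\geq0$ and $\E Z=O(I/\ln(1/\theta))$. Since $4\theta\leq1/2$,
\[
(R-L_b)_+\leq Z+4\theta\,\one[L_b\leq1/2].
\]
Finally, $\nu(L_b\leq1/2)\leq D_b/\varphi(1/2)$. Hence $\eta\leq\E Z+O(\theta I)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

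Fix a symmetric extension.

\textbf{The first bound in (i).} Take $S\subseteq X_2$ of size $\min\{k,|X_2|\}$, and give its elements to distinct replicas. Their choices define a choice function for Sam on $S$. Conditional on these choices, Frodo's rule lies in $K$. Hence the restriction of $\rho$ to $S$ is separable. Complete Sam's choice function arbitrarily outside $S$, and mix uniformly over $S$. Each $z$ is outside $S$ with probability $(1-k/|X_2|)_+$, which proves the bound.

\textbf{Sequential conditioning.} A \emph{history} $v$ lists covariates and choices of the first $t$ replicas. We consider only histories of positive probability. Let $p_v\in K$ be Frodo's rule conditional on $v$. If $t<k$, giving covariate $z$ to a further replica produces a split of $p_v$, by no-signaling. By symmetry, the split is the same for every unused replica.

Let $I(v)$ and $\eta(v)$ be the maxima over $z$ of the entropy loss and of the defect of this split. At each history, give the next replica a covariate attaining $I(v)$. This defines a random sequence of histories $v_0,\dots,v_k$, over which expectations are now taken. Telescoping \eqref{eq:info} gives
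\begin{equation}\label{eq:budget}
\E\Big[\sum_{s=t}^{k-1}I(v_s)\ \Big|\ v_t\Big]\leq H(p_{v_t})\leq\ln N.
\end{equation}

Let $\tau\leq k-1$ be a stopping time. Draw $v_\tau$, and then draw Frodo's type from $\nu_{p_{v_\tau}}$. At covariate $z$, let Sam use the conditional distribution that Lemma~\ref{lem:round} assigns to the split at $(v_\tau,z)$. Neither draw depends on $z$, so the resulting rule is separable.

The joint distribution of the choices of Frodo at $x$ and replica $k$ at $z$, conditional on $v_t$, is a martingale for $t\leq k-1$, by no-signaling. Its expectation at time $\tau$ is therefore $\rho(\cdot,\cdot;x,z)$. By convexity of total variation,
\begin{equation}\label{eq:stop}
\Delta(\rho)\leq\E\min\{1,\eta(v_\tau)\}.
\end{equation}

\textbf{The second bound in (i).} By \eqref{eq:budget}, some fixed $t\leq k-1$ has $\E I(v_t)\leq\ln N/k$. Apply \eqref{eq:stop} with $\tau=t$, and use $\eta(v)\leq3I(v)$.

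\textbf{Part (ii).} Let $u=k/\ln N\geq2$. We must show that $\Delta(\rho)=O(1/(u\ln u))$. If $u\leq8^{16}$, this follows from (i). Otherwise, put $\theta=u^{-1/16}\leq1/8$, and call $v$ \emph{quiet} if $I(v)\leq\theta^4$.

Let $\Lambda_t$ count the histories among $v_t,\dots,v_{k-1}$ that are not quiet. By \eqref{eq:budget}, $\E[\Lambda_t\mid v_t]\leq w:=u^{1/4}\ln N$. Since
\[
\Lambda_0^2\leq2\sum_t\one[v_t\text{ is not quiet}]\,\Lambda_t,
\]
we have $\E\Lambda_0^2\leq2w^2$. Hence $\Pr(\Lambda_0>k/2)\leq8w^2/k^2=8u^{-3/2}$.

For $j=1,\dots,\lceil k/2\rceil$, let $\tau_j$ be the time of the $j$-th quiet history among $v_0,\dots,v_{k-1}$, or $k-1$ if there is none. The latter case requires $\Lambda_0>k/2$. Let $I_j$ be $I(v_{\tau_j})$ in the former case and zero in the latter. Lemma~\ref{lem:product} and \eqref{eq:stop} give
\[
\Delta(\rho)\leq8u^{-3/2}+O\big(\E I_j/\ln u\big).
\]
By \eqref{eq:budget}, $\sum_j\E I_j\leq\ln N$. So some $j$ has $\E I_j\leq2/u$, which completes the proof. \qed

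\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Part (i).} Let $h=\lfloor\ln N/20\rfloor$ and $k'=h\lceil k/h\rceil\leq2k$. Let $X_2$ consist of $k'/h$ blocks of $4h$ covariates, and let $X_1=X_2\times\{1,2\}$. All menus are $\{-1,1\}$.

Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^{X_2}$ with at most $h$ nonzero entries, all in one block. For $v\in\mathcal V$ and $s=\pm1$, allow the type
\[
\big(c(z,1),c(z,2)\big)=
\begin{cases}(v_z,v_z)&\text{if }v_z\neq0,\\ (s,-s)&\text{if }v_z=0.\end{cases}
\]
There are at most $2(k'/h)3^{4h}\leq4N^{0.72}\leq N$ types. Averaging over $s$ shows that, for each $v\in\operatorname{conv}\mathcal V$, the rule with mean $v_z$ at both $(z,1)$ and $(z,2)$ lies in $K$.

Draw independent fair signs $(b_z)$, and let each of $k'$ replicas pick the sign at his covariate. Let $S$ be the set of their covariates. Give Frodo the rule with means $v_z=\frac{h}{2k'}b_z\one[z\in S]$. The set $S$ can be cut into at most $|S|/h+k'/h\leq2k'/h$ pieces, each of size at most $h$ and inside one block. Since $0\in\mathcal V$, it follows that $v\in\operatorname{conv}\mathcal V$. Summing over one replica's choice gives the same construction for the others: either his covariate is shared, or its sign averages to zero. So this is an extension, and its marginal $\rho$ is $k$-marginalizable.

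Consider the score $\sum_z\frac12\sum_{i=1,2}\E[ab\mid(z,i),z]$. It is at most $h$ for separable rules, because $\sum_z|c(z,1)+c(z,2)|/2\leq h$ for every type. It equals $2h$ for $\rho$. Therefore $8k'\Delta(\rho)\geq h$, which proves (i).

\medskip
\textbf{Part (ii).} We proceed in five steps.

\emph{Step 1: two strings.} Map each menu $M_1(x)$ onto the bit strings of length $\lfloor\log_2|M_1(x)|\rfloor\geq\frac12\log_2|M_1(x)|$. Sort the menus by decreasing size and deal them alternately into two groups. Each group has at least half as many bits as all menus other than the largest have together. So the smaller total $n$ satisfies
\[
\tfrac18\log_2N\leq n\leq\tfrac12\log_2N.
\]
Keep $n$ bits in each group. Every type then displays two strings $s,s'\in\F_2^n$. Each bit is read from the choice at one covariate, and each group can display any string. Put $\lambda=k/n$, so that $2\leq\lambda\leq6k/\ln N$. It suffices to make $\Delta(\rho)$ at least a constant times $1/(\lambda\ln\lambda)$.

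\emph{Step 2: random constraints.} Let $\omega=4^{-40}/2$ and $C'=\lceil1440/\omega\rceil$. For a large constant $C_1$, set
\[
m=C'k,\qquad \ell=2\lceil C_1\ln\lambda\rceil,\qquad r=\lfloor\omega n/\ell\rfloor,\qquad k_0=\lfloor r/40\rfloor .
\]
By taking $C_1$ large, we make $\ell\geq40$ and make $\lambda\ell2^{-\ell/12}$ as small as we wish, uniformly in $\lambda\geq2$. We then take $\kappa$ small enough that $k\leq N^\kappa$ implies $\omega n/\ell\geq80$. In particular, $\omega n/(80\ell)\leq k_0\leq k$.

By the Gilbert--Varshamov bound, there is a subspace $W\subseteq\F_2^\ell$ of dimension $\ell/2$ whose nonzero vectors have weight at least $\ell/10$. Let $X_2=\{1,\dots,m\}$. For each $z$, independently, draw a uniform $\ell$-tuple $T_z$ of distinct positions in $\{1,\dots,n\}$ and a uniform coset $\Gamma_z$ of $W^\perp$. We claim that the following hold together with positive probability.
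\begin{enumerate}[label=(\alph*)]
\item Any $j\leq r$ of the tuples cover at least $\frac{39}{40}\ell j$ positions.
\item For each $\gamma\in\F_2^n$, fewer than $n_0=\lceil8n/\ell\rceil$ covariates $z$ have $\gamma|_{T_z}$ within Hamming distance $\ell/40$ of $\Gamma_z$.
\end{enumerate}

For (a), reveal the entries of $j$ given tuples one at a time. Each repeats an earlier position with conditional probability at most $y=2\ell j/n\leq4^{-40}$. So (a) fails at size $j$ with probability at most $\big[(em/j)2^\ell y^{\ell/40}\big]^j$. The bracket equals
\[
(2em\ell/n)\,2^\ell y^{\ell/40-1}=O(\lambda\ell2^{-\ell}),
\]
which is at most $1/10$ by the choice of $C_1$. The total failure probability is at most $1/9$.

For (b), a Hamming ball of radius $\ell/40$ has at most $2^{\ell/4}$ points. So a given pair $(\gamma,z)$ qualifies with probability at most $2^{-\ell/4}$. Also, $em/n_0=O(\lambda\ell)$ is at most $2^{\ell/12}$. Hence (b) fails with probability at most
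\[
2^n(em/n_0)^{n_0}2^{-\ell n_0/4}\leq2^{n-\ell n_0/6}\leq2^{-n/3}.
\]
This proves the claim. Fix tuples and cosets satisfying (a) and (b).

\emph{Step 3: consistent local solutions.} The condition $\gamma|_{T_z}\in\Gamma_z$ consists of the equations $\langle w,\gamma|_{T_z}\rangle=\langle w,\Gamma_z\rangle$ for $w\in W$. A \emph{derivation of size $j$} adds such equations for $j$ distinct covariates, using one nonzero $w$ for each. Suppose $j\leq r$. By (a), at most $\ell j/20$ entries of these tuples lie at positions covered more than once. So the derived equation involves at least $\ell j/10-\ell j/20=\ell j/20$ variables.

For a set $J$ of at most $\ell r/40$ positions, let $\mathcal E_J$ be the set of equations that involve only variables in $J$ and have a derivation of size at most $r$. By the last paragraph, any such derivation has size at most $r/2$. Thus $\mathcal E_J$ is closed under addition. It does not contain $0=1$, because a derivation of size at most $r$ whose equation has no variables must be empty. So $\mathcal E_J$ has solutions in $\F_2^J$. Let $\mu_J$ be the uniform distribution on them.

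For $J'\subseteq J$, the projection of this solution set is defined by those equations in $\mathcal E_J$ that involve only $J'$. These form $\mathcal E_{J'}$. Hence $\mu_J$ has marginal $\mu_{J'}$. Moreover, if $T_z\subseteq J$, then $\gamma|_{T_z}\in\Gamma_z$ with $\mu_J$-probability one.

\emph{Step 4: the extension.} Sam's menu at $z$ consists of an abstention $\bot$ and all pairs $(t,t')\in\F_2^\ell\times\F_2^\ell$ with $t+t'\in\Gamma_z$. Choose $k_0$ of the $k$ replicas uniformly to be active. Let $J$ be the union of their tuples, so that $|J|\leq\ell r/40$, and draw $\gamma$ from $\mu_J$.

If Frodo's covariate is in the first group, draw $s\in\F_2^n$ uniformly and independently, let him display it, and set $s'|_J=s|_J+\gamma$. If it is in the second group, do the same with $s$ and $s'$ exchanged. An active replica at $z$ picks $(s|_{T_z},s'|_{T_z})$, and the others abstain.

The distribution of $(s|_J,s'|_J)$ is the same in both cases, so Frodo does not signal. Now fix the active set and sum over one replica's choice. By Step 3, the result is the same construction with $J$ formed from the other active replicas. It does not depend on the removed replica's covariate. So we have a symmetric extension. Let $\rho$ be its marginal.

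\emph{Step 5: the distance.} Let $d$ denote Hamming distance. For a type displaying $(s,s')$, score the choice $\bot$ as zero, and score the choice $(t,t')$ at $z$ as
\[
1-\frac{40}{\ell}\Big(d(t,s|_{T_z})+d(t',s'|_{T_z})\Big).
\]
This is at most $1$. It is positive only if $(s+s')|_{T_z}$ is within $\ell/40$ of $\Gamma_z$. By (b), the sum over $z$ is at most $n_0\leq9n/\ell$ for every pair of choice functions.

The expected score at $z$ is the probability of not abstaining, minus $40/\ell$ times the sum of $2\ell$ probabilities of a mismatch in one bit. Each of these probabilities is observed at a single pair of covariates. So the total expected score extends to a linear function $G$ of the joint rule, with coefficients on these probabilities whose absolute values sum to $81m$.

Separable rules have $G\leq9n/\ell$. Under $\rho$ there are no mismatches, so $G(\rho)=mk_0/k=C'k_0\geq18n/\ell$. Hence
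\[
\Delta(\rho)\geq\frac{9n/\ell}{81m}=\frac{1}{9C'\lambda\ell}.
\]
Since $\ell=O(\ln\lambda)$, this proves (ii), after decreasing $\kappa$ if necessary.

\medskip
\textbf{Part (iii).} By (ii), we may assume $N^\kappa\leq k\leq N^{1-\varepsilon}$. Write $N=2^n$, and choose $\delta\in(0,1/2)$ with binary entropy $\varepsilon/2$. The Gilbert--Varshamov bound gives at least $N^{1-\varepsilon/2}$ strings at pairwise distance at least $\delta n$. For large $N$ this number is at least $4k$, so Proposition~\ref{prop:rare} gives $\Delta(\rho)\geq\delta/(8k)$. For large $N$ we also have $\ln(k/\ln N)\geq\frac\kappa2\ln N$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\textbf{Upper bound.} Theorem~\ref{thm:main}(i) gives $k^*\leq|X_2|$. For the other bound we follow \cite{ZG}. Let $\rho$ be $k$-marginalizable with $k=N-\dim K<|X_2|$. For each $z$, let
\[
\mathcal N_z=\Big\{\sum_b\sigma_b:\ \sigma_b\geq0\text{ and }A\sigma_b=\rho_{z,b}\text{ for all }b\Big\}.
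\]
This is the convex set of distributions $\nu$ for which \eqref{eq:sep} can be solved at $z$. All its elements reproduce Frodo's marginal rule, so these sets lie in a common affine space of dimension $N-1-\dim K=k-1$. Any $k$ of them intersect, by the first step in the proof of Theorem~\ref{thm:main}. By Helly's theorem they all intersect, so $\rho$ is separable.

\textbf{Lower bound.} Let $m=\min\{|X_2|,N^\circ\}$. We may assume $m\geq2$. Take a facet $F$ of $K$ and distinct types $c_1,\dots,c_m$ off it. Let $g$ be a linear function that is nonnegative on $K$ and vanishes there exactly on $F$. Put $w_i=A_{c_i}/g(A_{c_i})$. Take $p^0$ in the relative interior of $F$. For $S\subsetneq\{1,\dots,m\}$, define
\[
p_S=p^0+\varepsilon\,\frac{m-1}{m}\sum_{i=1}^m w_i-\varepsilon\sum_{i\in S}w_i.
\]
Then $g(p_S)=\varepsilon(m-1-|S|)\geq0$. All other facet inequalities are strict at $p^0$. So for small $\varepsilon>0$, every $p_S$ lies in the cone generated by $K$. Rescale $p^0$ and $\varepsilon$ by a common factor so that $p_\emptyset\in K$.

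Label $m$ of Sam's covariates $1,\dots,m$, and label two alternatives in each of his menus $0$ and $1$. Given the covariates of $m-1$ replicas, let $S$ be the set of labeled covariates among them. For each $i\in S$, assign the vector $\varepsilon w_i$ to the profile in which the replicas facing $i$ pick $1$ and the others pick $0$. Assign $p_S$ to the profile in which all pick $0$, and zero to all other profiles.

These vectors lie in the cone generated by $K$ and sum to $p_\emptyset$. Summing over one replica's choice gives the same construction for the others, because $p_S+\varepsilon w_i=p_{S\setminus\{i\}}$. So we have a symmetric extension. Its marginal $\rho$ is $(m-1)$-marginalizable and satisfies $\rho_{i,1}=\varepsilon w_i$.

Suppose that $\rho$ satisfies \eqref{eq:sep}. The columns of $A$ are distinct zero-one vectors, so each is an extreme point of $K$. Hence $\rho_{i,1}=\varepsilon w_i$ forces $\nu(c_i)\geq\varepsilon/g(A_{c_i})$ for every $i$. It follows that
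\[
(m-1)\varepsilon=g(p_\emptyset)=\sum_c\nu(c)\,g(A_c)\geq m\varepsilon,
\]
a contradiction. Therefore $k^*\geq m$. \qed

\end{document}
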